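# Reconstruction on Cayley graphs: Rare symbols approach the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perform bond percolation with parameter $\lambda$ on an infinite transitive graph, and give each cluster an independent symbol from a finite alphabet. Let $p$ be the probability of the rarest symbol. We ask whether the symbols outside an arbitrarily large ball carry information on the symbol at its centre. On a regular tree this is the reconstruction problem for Potts and asymmetric binary channels. There Mossel showed that the answer is positive for every $\lambda$ above the percolation threshold $\lambda_c$, once $p$ is small enough.

We prove the same statement for every unimodular transitive graph, and so for every Cayley graph. Suppose in addition that the matrix of connection probabilities is bounded on $\ell^2$ for some $\lambda>\lambda_c$; a recent preprint proves this for all nonamenable transitive graphs. Then we locate the transition up to constants: reconstruction is impossible for $\lambda\le\lambda_c+c/\log(1/p)$ and possible for $\lambda\ge\lambda_c+C/\log(1/p)$. For small $p$ this gives a range where reconstruction is possible although symbol counts are useless. The recursions available on trees are replaced by an entropy inequality for the tail of an arbitrary invariant finite-valued random field on a unimodular graph.

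**Keywords:** Reconstruction, Percolation, Cayley graph, Divide and colour model, Tail field, Entropy.

## 1 Introduction

### 1.1 Definitions

Throughout, $G=(V,E)$ is an infinite connected vertex-transitive graph of finite degree $\Delta$, with a root $\rho$. We write $|v|$ for the distance from $\rho$ to $v$, and $B(z,r)$ for the ball of radius $r$ around $z$. The graph is **unimodular** if it has a transitive group of automorphisms $\Gamma$ which obeys the mass transport principle:

$$\sum_v F(\rho,v)=\sum_v F(v,\rho)\tag{1}$$

for every $F\ge0$ with $F(\gamma u,\gamma v)=F(u,v)$ for all $\gamma\in\Gamma$. In this case "invariant" means invariant in law under $\Gamma$. All Cayley graphs are unimodular; see [18].

Let $\omega$ be **$\lambda$-percolation** on $G$, so that edges are open independently with probability $\lambda$. Let $\mathcal C(v)$ be the open cluster of $v$, let $\theta(\lambda)=\mathbf P[|\mathcal C(\rho)|=\infty]$, and let $\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}$.

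Fix a finite alphabet $\mathcal A$ with at least two symbols, and a distribution $\pi$ on $\mathcal A$ with

$$p=\min_i\pi_i>0.$$

Each cluster receives an independent symbol with law $\pi$, and $\sigma_v$ is the symbol of $\mathcal C(v)$. This is the divide and colour model of Häggström [11]. When $G$ is a tree, $\sigma$ is the tree-indexed Markov chain with channel

$$\mathbf M_{i,j}=\lambda\mathbf 1_{i=j}+(1-\lambda)\pi_j.\tag{2}$$

The second eigenvalue of (2) is $\lambda$. These channels include the ferromagnetic Potts channels and all ergodic binary channels with positive second eigenvalue.

Let $\mathcal F_n$ be generated by $(\sigma_v:|v|\ge n)$, and let $\mathbf P_n^i$ be the law of these symbols given $\sigma_\rho=i$.

**Definition 1** *Reconstruction is* **solvable** *if, for some $i,j\in\mathcal A$, the total variation distance between $\mathbf P_n^i$ and $\mathbf P_n^j$ does not tend to $0$.*

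On a tree, the Markov property makes this the usual definition, in which only level $n$ is observed. By reverse martingale convergence, reconstruction is solvable exactly when $\sigma_\rho$ is not independent of the tail field $\mathcal T=\bigcap_n\mathcal F_n$.

The **count** of a finite set $W$ is the vector $(\#\{v\in W:\sigma_v=i\})_{i\in\mathcal A}$.

**Definition 2** *Reconstruction is* **count-solvable** *if there are $i,j\in\mathcal A$ and finite sets $W_n\subset\{|v|\ge n\}$ with the following property: the total variation distance between the laws of the count of $W_n$ given $\sigma_\rho=i$ and given $\sigma_\rho=j$ does not tend to $0$.*

We write $H$ for entropy and $I$ for mutual information. Logarithms are natural.

### 1.2 Count reconstruction

On the $(d+1)$-regular tree $\lambda_c=1/d$, but counts are governed by a larger threshold.

**Theorem A (Kesten and Stigum [16], Mossel and Peres [21])** *On the $(d+1)$-regular tree, reconstruction is count-solvable if $d\lambda^2>1$. If $d\lambda^2<1$, the count of level $n$ is asymptotically independent of $\sigma_\rho$.*

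This threshold has an analogue on every graph. Put $T_\lambda(u,v)=\mathbf P[v\in\mathcal C(u)]$, and following Hutchcroft [13] let

$$\lambda_{2\to2}=\sup\{\lambda: T_\lambda\text{ is a bounded operator on }\ell^2(V)\}.$$

On the tree $\lambda_{2\to2}=d^{-1/2}$. We will see that counts are useless below $\lambda_{2\to2}$ on every $G$.

Hutchcroft proved $\lambda_c<\lambda_{2\to2}$ for several classes of graphs, including the nonamenable Gromov hyperbolic ones [13, 14]. A recent preprint treats the general case.

**Theorem B ([22])** *If $G$ is nonamenable, then $\lambda_c<\lambda_{2\to2}$.*

We use Theorem B only in Corollary 4.

### 1.3 Reconstruction

Our starting point is Mossel's discovery that a rare symbol allows reconstruction almost down to the percolation threshold.

**Theorem C (Mossel [20])** *Let $G$ be the $(d+1)$-regular tree and let $d\lambda>1$. Suppose that $\pi$ is uniform or that $|\mathcal A|=2$. Then reconstruction is solvable provided $p$ is small enough.*

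Kanade, Mossel and Schramm [15] and Lee [17] studied the same phenomenon on Galton–Watson trees. Sly [23] showed that five equally likely symbols already suffice to cross $d\lambda^2=1$. In the other direction, Gu and Polyanskiy [10] showed that on a tree with $q$ equally likely symbols, reconstruction requires $\lambda-\lambda_c$ to be at least of order $1/\log q$.

These arguments all rest on the recursive structure of the tree. On a graph with cycles there is no such recursion, and $\sigma$ is in general not a Markov field. Our main results show that the phenomenon nevertheless persists.

**Theorem 1** *Let $G$ be unimodular.*

*(i) For every $\lambda>\lambda_c$ there is a $\delta=\delta(G,\lambda)>0$ such that reconstruction is solvable whenever $p<\delta$. If $\theta(\lambda)=0$, it is unsolvable for every $\pi$.*

*(ii) If $\pi$ is uniform on $q$ symbols, then for every $\lambda$,*

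$$\lim_{q\to\infty}\frac{I(\sigma_\rho;\mathcal T)}{\log q}=\theta(\lambda).$$

**Theorem 2** *Suppose that $\lambda_c<\lambda_{2\to2}$. There are constants $c,C>0$, depending only on $G$, such that the following hold for every $\mathcal A$ and $\pi$.*

*(i) If $G$ is unimodular and $\lambda\ge\lambda_c+C/\log(1/p)$, then reconstruction is solvable.*

*(ii) If $\lambda\le\lambda_c+c/\log(1/p)$, then reconstruction is unsolvable.*

Under this hypothesis, then, every alphabet has a phase in which infinite monochromatic clusters exist but the root cannot be reconstructed. On unimodular graphs the width of this phase is of order $1/\log(1/p)$.

**Proposition 3** *If $\sum_vT_\lambda(\rho,v)^2<\infty$, and in particular if $\lambda<\lambda_{2\to2}$, then reconstruction is not count-solvable.*

Combining these results with Theorem B gives:

**Corollary 4** *(i) Let $G$ be nonamenable and unimodular. For each $\lambda$ in the nonempty interval $(\lambda_c,\lambda_{2\to2})$ and all small enough $p$, reconstruction is solvable but not count-solvable.*

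*(ii) A transitive graph is amenable if and only if reconstruction with two equally likely symbols is solvable for every $\lambda\in(\lambda_c,1]$.*

### 1.4 Expanding sets and the tail

The positive results come from a general inequality. It says that the tail of an invariant field locates an expanding random set almost as well as the whole field does.

Let $D$ be a directed graph with vertex set $S\subset V$. Its arrows $u\to v$ join distinct vertices of $S$, which need not be neighbours in $G$. We call $D$ **$(k,h)$-expanding**, where $h>0$, if all out-degrees are at most $k$ and at least $h|K|$ arrows leave every finite set $K\subset S$. For random $D$ put

$$\mathcal H(D)=\sum_v\Big(\eta\big(\mathbf P[\rho\to v\mid\rho\in S]\big)+\eta\big(\mathbf P[v\to\rho\mid\rho\in S]\big)\Big),$$

where $\eta(x)=-x\log x-(1-x)\log(1-x)$.

**Theorem 5** *Let $G$ be unimodular. Let $\sigma$ be any random element of $\mathcal A^V$, with tail field $\mathcal T$. Let $D$ be almost surely $(k,h)$-expanding, with $\mathbf P[\rho\in S]>0$, and suppose that $(\sigma,D)$ is invariant. Then*

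$$\mathbf E\left[\log\frac{\mathbf P[\rho\in S\mid\sigma]}{\mathbf P[\rho\in S\mid\mathcal T]}\ \middle|\ \rho\in S\right]\le\frac{24k}{h^2}\,\mathcal H(D).\tag{3}$$

The bound does not involve the density of $S$ or the size of the alphabet. No Markov, Gibbs or finite energy property is assumed.

The closest results we know concern factors of i.i.d. processes. They are the theorem of Chifan and Ioana [4] on subrelations of Bernoulli actions, the entropy inequalities of Csóka, Harangi and Virág [5], and Frączyk's theorem [8] that sparse factor of i.i.d. subsets of exact groups are approximately hyperfinite. From [5, 8] we take the idea of dividing the information about an event among the vertices and then applying an isoperimetric inequality. Those papers divide it among independent seeds, which we do not have. We use instead the entropy production of a resampling dynamics. The link between such dynamics and the tail field goes back to Holley and Stroock [12].

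Section 2 deduces Theorems 1 and 2(i) from Theorem 5, which is proved in Section 3. Section 4 proves Theorem 2(ii). Section 5 proves Proposition 3 and Corollary 4.

## 2 Random cluster methods

We use the following facts about $\lambda$-percolation on transitive graphs.

- **(P1)** The number of infinite clusters is almost surely constant, and equals $0$, $1$ or $\infty$. It is at most $1$ if $G$ is amenable [3], [18, Chapter 7].
- **(P2)** If $\lambda<\lambda_c$, then $\mathbf E|\mathcal C(\rho)|<\infty$. If $\lambda>\lambda_c$, then $\theta(\lambda)\ge c(\lambda-\lambda_c)$ with $c=c(G)>0$ [1, 6].
- **(P3)** The probability that increasing events occur disjointly is at most the product of their probabilities [2]. By passing to limits, this also covers connections to infinity.
- **(P4)** If $G$ is unimodular, then for any invariant measurable property of clusters, either almost surely all infinite clusters have it or almost surely none does [19].

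A **branch** at $v$ is an infinite component of $\mathcal C(v)\setminus\{v\}$. A **furcation** is a vertex with at least three branches. The **backbone** is the union of all bi-infinite self-avoiding open paths. Write

$$a=\mathbf P[\rho\text{ is a furcation}],\qquad b=\mathbf P[\rho\text{ is in the backbone}],$$

so that $b\ge a$. The next lemma supplies a substitute for the diluted trees of [20]. Its expansion bound is the counting argument of Burton and Keane [3].

**Lemma 6** *Let $G$ be unimodular and let $\omega$ be any invariant bond percolation with $a>0$. Using $\omega$ and independent randomness, one can construct a $(3,1)$-expanding graph $D$ on the set of furcations such that $(\omega,D)$ is invariant, each arrow joins two vertices of one cluster, and*

$$\mathcal H(D)\le14\,\frac ba\log(2\Delta).$$

**Proof:** Distances within a cluster are measured along open paths. Let each vertex send unit mass to the nearest furcation in its cluster, if there is a unique one. A furcation having a branch with no furcations would receive infinite mass. So by (1), almost surely every branch at a furcation contains a furcation.

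At each furcation $u$ choose three branches uniformly at random. In each of them choose uniformly a furcation $v$ nearest to $u$, and draw the arrow $u\to v$.

To check expansion, it suffices to consider a finite nonempty set $K$ of furcations in one cluster. Let $U$ be a minimal open tree containing $K$. Vertices of $U\setminus K$ have degree at least two in $U$, so

$$\sum_{u\in K}(\deg_Uu-2)\le\sum_{u\in U}(\deg_Uu-2)=-2.$$

At most $\deg_Uu$ branches at $u$ meet $K$. Hence at most $2|K|$ of the $3|K|$ arrows from $K$ end in $K$.

Next consider an arrow $u\to v$ and an open geodesic from $u$ to $v$, of length $l$. The geodesic lies in the backbone, since it extends into a branch at $u$ not containing $v$ and into a branch at $v$ not containing $u$. Let $w$ be its vertex at distance $j<l/2$ from $u$. Furcations in the branch at $u$ containing $w$ are at distance at least $l-j>j$ from $w$. All other furcations of the cluster are reached from $w$ through $u$. Thus $u$ is the unique nearest furcation to at least $l/2$ backbone vertices.

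Apply (1) to the transport above, with only backbone vertices sending mass. The numbers $x_v=\mathbf P[\rho\to v\mid\rho\in S]$ then satisfy

$$\sum_v|v|\,x_v\le6b/a.$$

For every $y>0$ we have $\eta(x)\le x\log(e/x)\le x\log(1/y)+y$. Taking $y=(2\Delta)^{-|v|}$ and summing over $v\ne\rho$ gives

$$\sum_v\eta(x_v)\le6\,\frac ba\log(2\Delta)+1\le7\,\frac ba\log(2\Delta).$$

By (1), incoming arrows have the same expected total length as outgoing ones, so the same bound holds for them. $\square$

**Proposition 7** *Let $G$ be unimodular. Let $(\omega,\sigma)$ be any invariant pair in which $\sigma$ is constant on the clusters of $\omega$, and $\sigma_\rho$ has law $\pi$ and is independent of $\omega$. Suppose that $a>0$, and put*

$$\kappa=\log\frac1a+1008\,\frac ba\log(2\Delta).$$

*Then for every $i\in\mathcal A$,*

$$\mathbf E\left[\log\frac1{\mathbf P[\sigma_\rho=i\mid\mathcal T]}\ \middle|\ \rho\text{ is a furcation},\ \sigma_\rho=i\right]\le\kappa.\tag{4}$$

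*In particular, reconstruction is solvable if $p<e^{-\kappa}$.*

**Proof:** Restrict the graph of Lemma 6 to the set $S$ of furcations with symbol $i$. Arrows stay within clusters, so the restriction is $(3,1)$-expanding. Since $\sigma_\rho$ is independent of the original graph, $\mathcal H$ is unchanged. The right side of (3) is therefore at most $1008(b/a)\log(2\Delta)$.

Let $f=\mathbf P[\rho\in S\mid\sigma]$. It vanishes unless $\sigma_\rho=i$, so

$$\mathbf E[1/f\mid\rho\in S]=\frac{\mathbf P[f>0]}{a\pi_i}\le\frac1a.$$

By Jensen's inequality, $\mathbf E[\log f\mid\rho\in S]\ge\log a$. Also $\mathbf P[\rho\in S\mid\mathcal T]\le\mathbf P[\sigma_\rho=i\mid\mathcal T]$. Now (3) gives (4).

If reconstruction is unsolvable, the left side of (4) equals $\log(1/\pi_i)$, and so $p\ge e^{-\kappa}$. $\square$

We return to $\lambda$-percolation. Part (i) of the next lemma is classical [3], and part (ii) is essentially due to Hutchcroft [14].

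**Lemma 8** *(i) If there are infinitely many infinite clusters, then $a>0$.*

*(ii) If $\lambda_c<\lambda_1<\lambda_{2\to2}$, there is a $c>0$ such that $a\ge c\,\theta(\lambda)^3$ for all $\lambda\in[\lambda_c,\lambda_1]$.*

**Proof:** Let $B$ be a ball, and let $A$ be the event that three distinct infinite clusters meet $B$. On $A$, the percolation on $V\setminus B$ has three distinct infinite clusters, each containing a vertex adjacent to $B$. Choose a tree with exactly these three vertices as leaves and with all its other vertices in $B$. If the open edges touching $B$ are exactly the edges of this tree, its vertex of degree three is a furcation. Therefore

$$a\ge|B|^{-1}\min(\lambda,1-\lambda)^{\Delta|B|}\,\mathbf P[A].\tag{5}$$

This proves (i).

For (ii), the rows of the operator $T_{\lambda_1}^3$ lie in $\ell^2$. So we can fix $x_1,x_2,x_3$ with $T_{\lambda_1}^3(x_i,x_j)\le1/6$ for $i\ne j$. Write $T=T_\lambda$ and $\theta=\theta(\lambda)$. Let $A_j$ be the event that $x_1,\dots,x_j$ lie in distinct infinite clusters.

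Condition on the clusters of $x_1,\dots,x_{j-1}$, and let $W$ be their union. The edges not touching $W$ are still independent. By (P3), the probability that $x_j$ has an infinite open path avoiding $W$ is at least $\theta-\theta\sum_{w\in W}T(x_j,w)$.

If $A_{j-1}$ occurs and $w\in\mathcal C(x_i)$ with $i<j$, some vertex is joined disjointly to $x_i$, to $w$ and to infinity. So (P3) gives $\mathbf P[A_{j-1},\,w\in\mathcal C(x_i)]\le\theta^{j-1}T^2(x_i,w)$. It follows that

$$\mathbf P[A_j]\ge\theta\,\mathbf P[A_{j-1}]-\theta^j\sum_{i<j}T^3(x_i,x_j).$$

Hence $\mathbf P[A_3]\ge\theta^3/2$. Apply (5) to a ball containing the three points. $\square$

**Proof of Theorem 1:** Since $\sigma_\rho$ is independent of $\omega$,

$$I(\sigma_\rho;\mathcal T)\le\lim_nI(\sigma_\rho;\mathcal F_n\mid\omega)=\theta(\lambda)H(\pi).\tag{6}$$

This settles the case $\theta(\lambda)=0$ and gives the upper bound in (ii).

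For the lower bound in (ii), it suffices to find, for each $\epsilon>0$, a $\mathcal T$-measurable list $L\subset\mathcal A$ with $\mathbf P[\sigma_\rho\in L]\ge\theta-\epsilon$ and $|L|\le m$, where $m$ does not depend on $q$. Indeed, we then have

$$H(\sigma_\rho\mid\mathcal T)\le\log(2m)+(1-\theta+\epsilon)\log q.$$

By (P1) there are two cases.

*One infinite cluster.* Let $Y$ be its symbol. Given $Y=j$, the field $\sigma$ is a factor of an i.i.d. process, so its correlations tend to zero with distance. Along any sequence of distinct vertices, the frequency of the symbol $i$ therefore converges in probability to $\theta\mathbf 1_{Y=i}+(1-\theta)\pi_i$. So $Y$ is $\mathcal T$-measurable up to null sets. As

$$\mathbf P[\sigma_\rho=j\mid Y=j]=\theta+(1-\theta)\pi_j>\pi_j,$$

reconstruction is solvable for every $\pi$. For (ii), take $L=\{Y\}$. This case does not use unimodularity.

*Infinitely many infinite clusters.* Here $a>0$, and Proposition 7 gives (i) with $\delta=e^{-\kappa}$.

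By (P4), every infinite cluster contains a furcation. Choose $R$ so that, with probability at least $\theta-\epsilon/2$, the cluster $\mathcal C(\rho)$ contains a furcation in $B(\rho,R)$. For $s>0$ let

$$L_v=\{i:\mathbf P[\sigma_v=i\mid\mathcal T]\ge e^{-s}\},$$

so that $|L_v|\le e^s$. By (4) and Markov's inequality, the probability that $v$ is a furcation and $\sigma_v\notin L_v$ is at most $\kappa/s$. Take $s=2\kappa|B(\rho,R)|/\epsilon$ and $L=\bigcup_{|v|\le R}L_v$. $\square$

**Proof of Theorem 2(i):** Fix $\lambda_1\in(\lambda_c,\lambda_{2\to2})$. Given $\lambda>\lambda_c$, put $\lambda'=\min(\lambda,\lambda_1)$. Delete open edges of $\omega$ independently to obtain a $\lambda'$-percolation $\omega'$. The pair $(\omega',\sigma)$ satisfies the assumptions of Proposition 7.

For $\omega'$ we have $b\le\theta(\lambda')^2$ by (P3), and $a\ge c\,\theta(\lambda')^3$ by Lemma 8. Moreover $\lambda'-\lambda_c\ge(\lambda_1-\lambda_c)(\lambda-\lambda_c)$. So by (P2),

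$$\kappa\le\frac{C'}{\theta(\lambda')}<\frac C{\lambda-\lambda_c},$$

with constants depending only on $G$. Reconstruction is solvable when $\log(1/p)$ is at least the right side. $\square$

## 3 Proof of Theorem 5

Let $\mu$ be the law of $\sigma$. We first build a dynamics which gradually forgets everything except the tail.

For $z\in V$ and an integer $r\ge0$, let $\mu_{z,r}$ be the law of the following pair $(\tau,\tau')$. The configuration $\tau$ has law $\mu$. The configuration $\tau'$ agrees with $\tau$ outside $B(z,r)$, and inside the ball it is resampled from its conditional law given the outside. Put

$$m_z=\sum_{r\ge0}\frac{2^{-r}}{|B(\rho,r)|}\,\mu_{z,r},\qquad m=\sum_zm_z.$$

These measures are symmetric in $(\tau,\tau')$. In integrals against them we abbreviate $f=f(\tau)$ and $f'=f(\tau')$. Define

$$\mathcal E(f,g)=\frac12\int(f-f')(g-g')\,dm,$$

with domain the set of all $f\in L^2(\mu)$ such that $\mathcal E(f,f)<\infty$.

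This form is closed, being a sum of bounded nonnegative forms. Each vertex lies in $|B(\rho,r)|$ balls of radius $r$, so the domain contains all functions of finitely many symbols and is dense. Composing $f$ with a $1$-Lipschitz function does not increase $\mathcal E(f,f)$. Thus $\mathcal E$ is a Dirichlet form, and $\mathcal E(1,1)=0$. Its semigroup $(P_t)$ on $L^2(\mu)$ is self-adjoint, preserves positivity, and satisfies $P_t1=1$ [9, Section 1.4]. It commutes with $\Gamma$, because $\mathcal E$ is invariant.

We have $\mathcal E(f,f)=0$ exactly when $f$ is, up to null sets, measurable with respect to the outside of every ball. So the spectral theorem gives

$$f_t:=P_tf\ \longrightarrow\ f_\infty:=\mu[f\mid\mathcal T]\quad\text{in }L^2(\mu).\tag{7}$$

Let $\ell(x,y)=x\log(x/y)-x+y\ge0$, with $\ell(0,y)=y$ and $\ell(x,0)=\infty$ for $x>0$. For $0\le f\le1$ define the entropy production

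$$J(f)=\int\ell(f,f')\,dm=\frac12\int(f-f')\log\frac f{f'}\,dm.$$

The two expressions agree by the symmetry of $m$. If $J(f)<\infty$, then $m$-almost everywhere $f$ and $f'$ are both positive or both zero.

**Lemma 9** *For $0\le f\le1$,*

$$\int_0^\infty J(f_t)\,dt=\mu[f\log f]-\mu[f_\infty\log f_\infty].$$

**Proof:** Fix $\epsilon>0$ and let $\Psi(x)=(x+\epsilon)\log(x+\epsilon)$. For $t>0$ the map $t\mapsto f_t$ is continuously differentiable in $L^2$, and $f_t$ lies in the domain of the generator. The function $\log(f_t+\epsilon)$ is a Lipschitz function of $f_t$, so it lies in the domain of $\mathcal E$. Hence

$$-\frac d{dt}\mu[\Psi(f_t)]=\mathcal E\big(f_t,\log(f_t+\epsilon)\big)=\frac12\int(f_t-f_t')\log\frac{f_t+\epsilon}{f_t'+\epsilon}\,dm.$$

Integrate over $t$, using (7). As $\epsilon\downarrow0$ the last integrand increases, and $\Psi$ converges uniformly on $[0,1]$ to $x\log x$. Monotone convergence completes the proof. $\square$

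Next we compare $J(f)$ with a squared norm. Let $\psi(x)=\min(x,\sqrt x)$ for $x\ge0$, and $\psi(x)=0$ for $x<0$. Define

$$s_f(\tau,\tau')=\psi\big(\log(f/f')\big)$$

when $f,f'>0$, and $s_f=0$ otherwise.

**Lemma 10** *Let $0\le g\le f\le1$, and suppose that $J(f)$, $J(g)$ and $J(f-g)$ are finite. Then*

$$J(f)\le\int f\,s_f^2\,dm\le3J(f),\tag{8}$$

$$\int g\,(s_g-s_f)^2\,dm\le3\big(J(g)+J(f-g)-J(f)\big).\tag{9}$$

**Proof:** We use two elementary inequalities:

$$|\psi(x)-\psi(y)|\le\psi(|x-y|),\qquad\psi(|x|)^2\le3(x-1+e^{-x}).\tag{10}$$

The first holds because $\psi$ is nondecreasing, and concave on $[0,\infty)$ with $\psi(0)=0$. For the second, note that $x-1+e^{-x}$ is at least $x^2/2$ for $x\le0$, at least $x^2/e$ for $0\le x\le1$, and at least $x/e$ for $x\ge1$.

With $x=\log(f/f')$ we have $\ell(f,f')=f\,(x-1+e^{-x})$. This gives the upper bound in (8). For the lower bound, symmetry gives

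$$J(f)=\int_{f>f'}f\,x(1-e^{-x})\,dm\le\int_{f>f'}f\min(x^2,x)\,dm.$$

For (9), put $\bar g=f-g$. Where $f,f'>0$,

$$\ell(g,g')+\ell(\bar g,\bar g')-\ell(f,f')=\ell\Big(g,\frac{g'f}{f'}\Big)+\ell\Big(\bar g,\frac{\bar g'f}{f'}\Big).$$

Both terms on the right are nonnegative. Where $g>0$, the first equals $g\,(y-1+e^{-y})$ with $y=\log(g/g')-\log(f/f')$. By (10) it is at least $g\,(s_g-s_f)^2/3$. Now integrate. $\square$

We also need Cheeger's inequality in a directed form.

**Lemma 11** *If $D$ is $(k,h)$-expanding and $\phi\in\ell^2(S)$ is nonnegative, then*

$$\sum_{v\in S}\phi(v)^2\le\frac{4k}{h^2}\sum_{u\to v}(\phi(u)-\phi(v))^2.$$

**Proof:** Apply expansion to the finite sets $\{\phi^2>x\}$ and integrate over $x>0$. This gives

$$h\sum_v\phi(v)^2\le\sum_{u\to v}\big(\phi(u)^2-\phi(v)^2\big)_+\le2\sum_{u\to v}\phi(u)\,|\phi(u)-\phi(v)|.$$

Conclude by Cauchy–Schwarz and the bound on out-degrees. $\square$

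**Proof of Theorem 5:** Define functions on $\mathcal A^V$ by

$$f^v=\mathbf P[v\in S\mid\sigma],\qquad g^{uv}=\mathbf P[u\to v\mid\sigma].$$

Write $f=f^\rho$. Below, $\sum_g$ runs over the two families $(g^{\rho v})_v$ and $(g^{v\rho})_v$. Each such $g$ satisfies $0\le g\le f$. By Lemma 9, for almost every $t$ the countably many numbers $J(f_t)$, $J(g_t)$ and $J(f_t-g_t)$ are all finite. Fix such a $t$.

The operator $P_t$ is given by a Markov kernel on the compact space $\mathcal A^V$. Given $(\sigma,D)$, sample $\tau$ from $P_t(\sigma,\cdot)$. The triple $(\sigma,D,\tau)$ is invariant. Since $P_t$ is self-adjoint, $\tau$ has law $\mu$ and

$$\mathbf P[v\in S\mid\tau]=f_t^v(\tau),\qquad\mathbf P[u\to v\mid\tau]=g_t^{uv}(\tau).\tag{11}$$

Disintegrate $m_z$ as $\mu(d\tau)\,m_z(\tau,d\tau')$. For a function $s(\tau,\tau')$ put

$$\|s\|_z^2=\int s(\tau,\tau')^2\,m_z(\tau,d\tau').$$

Abbreviate $s^v=s_{f_t^v}$ and $s^{uv}=s_{g_t^{uv}}$, and let

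$$\phi_z(v)=\mathbf 1_{v\in S}\,\|s^v\|_z.$$

Informally, $\phi_z(v)^2$ is the rate at which resampling around $z$ destroys the evidence that $v\in S$.

By (1) and (11),

$$\mathbf E\sum_v\phi_\rho(v)^2=\mathbf E\sum_z\phi_z(\rho)^2=\int f_t\,s_{f_t}^2\,dm.\tag{12}$$

By (8), this is finite and at least $J(f_t)$. In particular $\phi_\rho\in\ell^2(S)$ almost surely.

For each arrow $u\to v$, the triangle inequality gives

$$(\phi_\rho(u)-\phi_\rho(v))^2\le2\|s^u-s^{uv}\|_\rho^2+2\|s^v-s^{uv}\|_\rho^2.$$

Sum over arrows and take expectations. In the first term we use (1) to exchange the roles of $\rho$ and $u$, and then apply (11):

$$\mathbf E\sum_{u\to v}\|s^u-s^{uv}\|_\rho^2=\sum_{v,z}\mathbf E\big[\mathbf 1_{\rho\to v}\|s^\rho-s^{\rho v}\|_z^2\big]=\sum_v\int g_t^{\rho v}\,(s^\rho-s^{\rho v})^2\,dm.$$

In the second term we exchange $\rho$ and $v$, and obtain the same expression for arrows entering $\rho$. Lemma 11, together with (12) and (9), now yields

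$$J(f_t)\le\frac{24k}{h^2}\sum_g\big(J(g_t)+J(f_t-g_t)-J(f_t)\big).\tag{13}$$

Every summand is nonnegative, by (9), so we may integrate (13) over $t$ term by term. By Lemma 9, the left side integrates to $\mathbf E[\mathbf 1_{\rho\in S}\log(f/f_\infty)]$. On the right we use the identity

$$g\log g+(f-g)\log(f-g)-f\log f=-f\,\eta(g/f).$$

The summand for $g$ then integrates to

$$\mu\big[f_\infty\,\eta(g_\infty/f_\infty)\big]-\mu\big[f\,\eta(g/f)\big]\le\mu[f]\;\eta\big(\mu[g]/\mu[f]\big),$$

because $\eta$ is concave and nonnegative. Dividing by $\mu[f]=\mathbf P[\rho\in S]$ gives (3). $\square$

## 4 Unsolvability above the percolation threshold

To prove Theorem 2(ii), we reveal enough of the percolation to turn $\sigma$ into a Markov chain on a forest. We then show that long open paths use many edges of this forest. Unimodularity is not needed in this section.

The first lemma follows the method of [7]. The gain of order $1/\log(1/p)$ was found for uniform $\pi$ by Gu and Polyanskiy [10].

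**Lemma 12** *Consider the channel (2), with parameter $\beta\in(0,1)$ in place of $\lambda$, on a finite rooted tree whose root symbol has law $\pi$. Put $\gamma=(1-\beta)/(2\log(e/p))$. For any set $W$ of leaves,*

$$I(\sigma_{\mathrm{root}};\sigma_W)\le H(\pi)\sum_{w\in W}\big(\beta(1-\gamma)\big)^{\mathrm{depth}(w)}.$$

**Proof:** Let $\varphi(x)=x\log x-x+1$ and $0\le x\le1/p$. Since $\varphi(1)=0$ and $\varphi''(x)=1/x$,

$$\beta\varphi(x)-\varphi(1-\beta+\beta x)\ge\frac{\beta(1-\beta)}2\cdot\frac{(x-1)^2}{\max(1,x)}.$$

For $x\le1$ we have $\varphi(x)\le(x-1)^2$. For $x\ge1$ we have $\varphi(x)\le(x-1)\log x\le(x-1)^2(1+\log x)/x$. Therefore

$$\varphi(1-\beta+\beta x)\le\beta(1-\gamma)\,\varphi(x).\tag{14}$$

Let $v$ be a child of $u$, and let $Y$ be the observations in the subtree of $v$. Put $X_i=\mathbf P[\sigma_v=i\mid Y]/\pi_i$. Then $I(\sigma_v;Y)=\mathbf E\sum_i\pi_i\varphi(X_i)$, and $\mathbf P[\sigma_u=i\mid Y]/\pi_i=1-\beta+\beta X_i$. So (14) gives $I(\sigma_u;Y)\le\beta(1-\gamma)I(\sigma_v;Y)$.

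The subtrees of different children are independent given $\sigma_u$, so information about $\sigma_u$ is subadditive over them. The lemma follows by induction on the height. $\square$

Fix $\lambda_c<\lambda_0<\lambda_1<\lambda_{2\to2}$, and let $\omega_1$ be $\lambda_1$-percolation. A **bridge** is an edge of $\omega_1$ which lies on no cycle of $\omega_1$. All self-avoiding paths in $\omega_1$ from $\rho$ to $x$ use the same bridges. Let $N(x)$ be their number.

Let $Z_k$ be the number of vertices $x$ which are joined to $\rho$ by a self-avoiding path in $\omega_1$ of length $k$ and satisfy $N(x)<\alpha k$.

**Lemma 13** *There is an $\alpha=\alpha(G,\lambda_1)>0$ for which $\sum_k\mathbf EZ_k<\infty$.*

**Proof:** Write $T=T_{\lambda_1}$. Let $Q_k(u,v)$ be the probability that $\omega_1$ contains a self-avoiding path from $u$ to $v$ of length at least $k$. As in [14], (P3) gives the entrywise bounds

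$$Q_{k+l}\le Q_kQ_l,\qquad(k+1)\,Q_k\le T^2.$$

The second holds because every vertex of such a path is joined disjointly to $u$ and to $v$. Thus the operator norm $\|Q_k\|$ is less than $1$ for some $k$, and so it decays exponentially in $k$.

Let $A_j(u,v)$ be the increasing event that $\omega_1$ contains two edge-disjoint paths from $u$ to $v$, and also contains a self-avoiding path from $u$ to $v$ of length at least $j$. We regard $A_0(u,u)$ as certain. By (P3), $\mathbf P[A_j(u,v)]\le\min(T(u,v)^2,Q_j(u,v))$. Since $T(\rho,v)=Q_n(\rho,v)$ for $|v|\ge n$, we get for every $n$

$$\sum_v\mathbf P[A_j(\rho,v)]\le\|Q_n\|^2+\Delta^n\|Q_j\|.$$

Taking $n$ to be a small multiple of $j$ bounds this by $C_1e^{-c_1j}$, for some $C_1,c_1>0$.

Now consider a self-avoiding path in $\omega_1$ of length $k$ with $r$ bridges. The bridges cut it into segments of lengths $k_0,\dots,k_r\ge0$, with sum $k-r$. These segments lie in distinct components of the graph obtained from $\omega_1$ by removing all bridges. By Menger's theorem, the ends of each segment are joined by two edge-disjoint paths within its component. So the corresponding events $A_{k_0},\dots,A_{k_r}$ occur disjointly.

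Apply (P3), and sum over the ends of the segments, the bridges and the lengths. We obtain

$$\mathbf EZ_k\le\sum_{r<\alpha k}\binom kr\Delta^rC_1^{r+1}e^{-c_1(k-r)}.$$

For small $\alpha$ this decays exponentially in $k$. $\square$

**Proof of Theorem 2(ii):** The bound (6) holds on every $G$, and covers $\lambda<\lambda_c$. Since $p\le1/2$, by taking $c$ small we may assume that $\lambda_c\le\lambda\le\lambda_0$. Construct $\omega$ by retaining each edge of $\omega_1$ independently with probability $\beta=\lambda/\lambda_1$. Let $\gamma$ be as in Lemma 12.

Let $\xi$ record $\omega_1$, together with the states in $\omega$ of all edges other than bridges. A **block** is a component of the graph on $V$ formed by the edges of $\omega$ which are not bridges. The bridges join the blocks into a forest, since a cycle of blocks would give a cycle of $\omega_1$ through a bridge. Given $\xi$, the bridges are open in $\omega$ independently with probability $\beta$. So the symbols of the blocks form independent Markov chains on the trees of this forest, with channel (2) and parameter $\beta$.

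Call a block **exposed** if it meets $\{|v|\ge n\}$. Given $\xi$, observing $\mathcal F_n$ means observing the symbols of the exposed blocks. Explore the forest from the block of $\rho$, stopping at exposed blocks. The explored tree is finite. By the Markov property, only the symbols of its exposed leaves matter for $\sigma_\rho$.

Each exposed leaf contains a vertex $x$ with $|x|\ge n$. Its depth is $N(x)$, and $\mathbf P[x\in\mathcal C(\rho)\mid\xi]=\beta^{N(x)}$, where $\mathcal C(\rho)$ is the cluster in $\omega$. As $\sigma_\rho$ is independent of $\xi$, Lemma 12 gives

$$I(\sigma_\rho;\mathcal F_n)\le I(\sigma_\rho;\mathcal F_n\mid\xi)\le H(\pi)\;\mathbf E\sum_{x\in\mathcal C(\rho),\ |x|\ge n}(1-\gamma)^{N(x)}.$$

It is therefore enough to prove that

$$\mathbf E\sum_{x\in\mathcal C(\rho)}(1-\gamma)^{N(x)}<\infty.\tag{15}$$

Let $Y_k$ be the number of vertices at distance exactly $k$ from $\rho$ in $\omega$. For $0<\lambda'<\lambda_c$, thin $\omega$ to a $\lambda'$-percolation. A path of length $k$ survives with probability $(\lambda'/\lambda)^k$, so (P2) gives $\mathbf EY_k\le C(\lambda')\,(\lambda/\lambda')^k$.

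Separating the vertices at distance $k$ according to whether $N(x)<\alpha k$, we bound the left side of (15) by

$$\sum_k\mathbf EZ_k+\sum_ke^{-\alpha\gamma k}\,\mathbf EY_k.$$

The first sum is finite by Lemma 13. Taking $\lambda'$ close to $\lambda_c$ shows that the second is finite whenever $\log(\lambda/\lambda_c)<\alpha\gamma$. Finally,

$$\gamma\ge\frac{1-\lambda_0/\lambda_1}{6\log(1/p)},\qquad\log\frac\lambda{\lambda_c}\le\frac{\lambda-\lambda_c}{\lambda_c}.$$

So (15) holds when $\lambda-\lambda_c\le c/\log(1/p)$, for a constant $c$ depending only on $G$. $\square$

## 5 Count reconstruction

**Proof of Proposition 3:** The hypothesis implies $\lambda<1$. Fix $i\ne j$ and nonempty finite sets $W_n\subset\{|v|\ge n\}$, $n\ge1$. Constants here may depend on $G$, $\lambda$ and $\pi$. Put $R=|\mathcal C(\rho)\cap W_n|$. By Cauchy–Schwarz,

$$\mathbf ER\le\epsilon_n|W_n|^{1/2},\qquad\text{where}\quad\epsilon_n^2=\sum_{|v|\ge n}T_\lambda(\rho,v)^2\to0.$$

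Let $U$ be the set of vertices of $W_n$ which are isolated in $\omega$ and have symbol $i$ or $j$. Its size has mean proportional to $|W_n|$ and variance $O(|W_n|)$. So $|U|\ge c|W_n|$ except with probability $O(1/|W_n|)$.

Condition on $\omega$, on $U$, and on all symbols outside $U\cup\mathcal C(\rho)$. These data are independent of $\sigma_\rho$. The number of vertices of $U$ with symbol $i$ is then binomial with parameters $|U|$ and $\pi_i/(\pi_i+\pi_j)$. Changing $\sigma_\rho$ from $j$ to $i$ has the same effect on the count as adding $R$ to this binomial variable. That changes its law by at most $CR/\sqrt{|U|+1}$ in total variation.

The distance in Definition 2 is therefore at most $C'(\epsilon_n+1/|W_n|)$. It is also at most $\mathbf P[R>0]\le\epsilon_n|W_n|^{1/2}$. Use the first bound when $\epsilon_n|W_n|\ge1$ and the second otherwise. In both cases the distance is $O(\epsilon_n^{1/2})$. $\square$

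**Proof of Corollary 4:** Part (i) follows from Theorem B, Theorem 1 and Proposition 3. For (ii), if $G$ is amenable and $\lambda>\lambda_c$, there is one infinite cluster by (P1). The proof of Theorem 1 then shows solvability for every $\pi$. If $G$ is nonamenable, Theorems B and 2(ii) give a $\lambda\in(\lambda_c,1)$ at which reconstruction is unsolvable. $\square$

**Remark 14** *On trees, solvability is monotone in $\lambda$ [20]. We have not proved this on other graphs, so Theorem 2 does not assert that there is a single transition point inside its window. We also do not know whether Theorems 1 and 2(i) hold on all nonunimodular transitive graphs.*

## References

[1] Aizenman, M. and Barsky, D. J. (1987) Sharpness of the phase transition in percolation models, *Comm. Math. Phys.* **108**, 489–526.

[2] van den Berg, J. and Kesten, H. (1985) Inequalities with applications to percolation and reliability, *J. Appl. Probab.* **22**, 556–569.

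[3] Burton, R. M. and Keane, M. (1989) Density and uniqueness in percolation, *Comm. Math. Phys.* **121**, 501–505.

[4] Chifan, I. and Ioana, A. (2010) Ergodic subequivalence relations induced by a Bernoulli action, *Geom. Funct. Anal.* **20**, 53–67.

[5] Csóka, E., Harangi, V. and Virág, B. (2020) Entropy and expansion, *Ann. Inst. Henri Poincaré Probab. Stat.* **56**, 2428–2444.

[6] Duminil-Copin, H. and Tassion, V. (2016) A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model, *Comm. Math. Phys.* **343**, 725–745.

[7] Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000) Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* **10**, 410–433.

[8] Frączyk, M. (2025) Infinitesimal containment and sparse factors of iid, preprint.

[9] Fukushima, M., Oshima, Y. and Takeda, M. (2011) *Dirichlet Forms and Symmetric Markov Processes*, 2nd edition, de Gruyter.

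[10] Gu, Y. and Polyanskiy, Y. (2020) Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems, arXiv:2005.05444.

[11] Häggström, O. (2001) Coloring percolation clusters at random, *Stochastic Process. Appl.* **96**, 213–242.

[12] Holley, R. A. and Stroock, D. W. (1976) $L_2$ theory for the stochastic Ising model, *Z. Wahrsch. Verw. Gebiete* **35**, 87–101.

[13] Hutchcroft, T. (2019) Percolation on hyperbolic graphs, *Geom. Funct. Anal.* **29**, 766–810.

[14] Hutchcroft, T. (2020) The $L^2$ boundedness condition in nonamenable percolation, *Electron. J. Probab.* **25**.

[15] Kanade, V., Mossel, E. and Schramm, T. (2014) Global and local information in clustering labeled block models, arXiv:1404.6325.

[16] Kesten, H. and Stigum, B. P. (1966) Additional limit theorems for indecomposable multidimensional Galton–Watson processes, *Ann. Math. Statist.* **37**, 1463–1481.

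[17] Lee, H. (2026) Robust reconstruction on trees with a growing alphabet, arXiv:2609.33263.

[18] Lyons, R. and Peres, Y. (2016) *Probability on Trees and Networks*, Cambridge University Press.

[19] Lyons, R. and Schramm, O. (1999) Indistinguishability of percolation clusters, *Ann. Probab.* **27**, 1809–1836.

[20] Mossel, E. (2001) Reconstruction on trees: beating the second eigenvalue, *Ann. Appl. Probab.* **11**, 285–300.

[21] Mossel, E. and Peres, Y. (2003) Information flow on trees, *Ann. Appl. Probab.* **13**, 817–844.

[22] OpenAI (2026) Nonuniqueness of percolation on nonamenable quasi-transitive graphs, preprint, github.com/openai/math.

[23] Sly, A. (2011) Reconstruction for the Potts model, *Ann. Probab.* **39**, 1365–1406.
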